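# Equilibria Overfit: Tight Limits of Reward-free Model Learning in General-sum Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum Markov game, a transition model learned without rewards can be handed to an exact planner, and the number of episodes needed is linear in the number of states $S$. For general-sum games, the corresponding guarantee of Liu, Yu, Bai and Jin is quadratic in $S$. We determine how far this guarantee can be improved.

Our main result is a family of two-player games with time-homogeneous transitions in which equilibrium play measures the errors of the learned model and then exploits them. For one fixed reward, *every* equilibrium of the learned model can fail in the true game. This holds for any exploration rule and any estimator that predicts no impossible transitions. With horizon $H$, $A$ joint actions and small $\epsilon$, making even one equilibrium $\epsilon$-accurate takes $\tilde\Theta(H^2SA\min\{S,\sqrt H\}/\epsilon^2)$ episodes. If the model must be time-homogeneous, as the pooled empirical model is, the last factor becomes $\min\{S,H\}$. The factor disappears in zero-sum games, and also when the model can be refitted after the reward is revealed. With time-dependent transitions, making all equilibria accurate takes $\tilde\Theta(H^3S^2A/\epsilon^2)$ episodes.

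## 1 Introduction

This paper studies model-based multi-agent reinforcement learning in its most modular form. An explorer collects trajectories without seeing rewards and outputs a transition model. A planner later receives a reward and computes an equilibrium of that model.

Liu et al. (2021) showed that this division of labor works well in two-player zero-sum games. Their algorithm VI-Zero needs $\tilde O(H^4SA/\epsilon^2)$ episodes, where $A$ counts joint actions, and works with any exact planner. Their general-sum version, Multi-VI-Zero, needs $\tilde O(H^4S^2A/\epsilon^2)$ episodes (their Theorems 5 and 16). They close by asking how to improve the dependence on $S$ in general-sum games.

One explanation for the extra factor is multiplicity: among many equilibria, some may fit the noise. If this were the only obstacle, a careful planner could avoid it. This leads to our question:

> *How many episodes are needed before a reward-free model has even one good equilibrium?*

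We show that when the steps of an episode share a transition kernel, no choice of equilibrium avoids the problem. The game can force the overfitting. Table 1 summarizes our results.

| Game | Transitions | Equilibria that must be accurate | Model | Factor |
|---|---|---|---|---|
| zero-sum | homogeneous | all | homogeneous | $\tilde O(1)$ |
| general-sum | homogeneous | **at least one** | any | $\tilde\Theta(\min\{S,\sqrt H\})$ |
| general-sum | homogeneous | **at least one** | homogeneous | $\tilde\Theta(\min\{S,H\})$ |
| general-sum | homogeneous | all | any | $\tilde\Theta(S)$ |
| general-sum | time-dependent | all | any | $\tilde\Theta(HS)$ |
| general-sum | homogeneous | the one returned | refitted to the reward | $\tilde O(1)$ |

*Table 1: Episodes needed for small $\epsilon$, in units of $H^2SA/\epsilon^2$. The fifth row is the setting of Multi-VI-Zero, whose guarantee is $\tilde O(H^2S)$ in these units.*

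- We construct games in which no equilibrium of the learned model is accurate (Section 3). For $H\ge S^2$, or for $H\ge S$ with the empirical model, the dependence on $S$ is quadratic under every equilibrium selection rule.
- We show that the guarantee of Multi-VI-Zero can be improved by a factor $H$ and, up to logarithms, no further, even for a single reward.
- We give matching algorithms (Section 4). When $S\gg\sqrt H\gg1$, the optimal model of a time-homogeneous game must be time-dependent.

### 1.1 Related work

**Planning in an empirical model.** With a simulator, a sample size linear in $S$ suffices for discounted MDPs (Agarwal et al., 2020) and zero-sum games (Zhang et al., 2020), although one estimated kernel is reused at every step. Subramanian et al. (2021) state a linear bound for every stationary equilibrium of an empirical discounted general-sum game. Their setting differs from ours, but our lower bounds rule out the finite-horizon analogue.

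**Reward-free learning.** Handling *all* rewards in an MDP takes $\tilde\Theta(H^2S^2A/\epsilon^2)$ episodes with homogeneous transitions (Jin et al., 2020; Zhang et al., 2021). It takes $\tilde\Theta(H^3S^2A/\epsilon^2)$ otherwise (Ménard et al., 2021; Ridel and Cohen, 2026). For polynomially many fixed rewards, the dependence on $S$ is linear (Li et al., 2024). Our lower bounds use one fixed reward.

**Adaptive data analysis.** Learning a sample's errors from earlier answers and aligning a later query with them is a standard attack in this area (Dwork et al., 2015; Steinke and Ullman, 2015). Russo and Zou (2016) and Wang et al. (2016) show that added noise limits the variance inflation from $k$ Gaussian queries to $O(\sqrt k)$. We use their method in Section 4. Wang et al. also prove a matching lower bound for mechanisms that declare their noise distributions.

General interactive mechanisms do better: $\tilde O(\sqrt k/\epsilon+1/\epsilon^2)$ samples suffice (Gribelyuk et al., 2026). Our lower bound therefore has to use the fact that a model is fixed before it is queried. It must also implement the analyst through incentives. Simulating computation by equilibrium conditions is familiar from hardness proofs (e.g., Daskalakis et al., 2023).

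## 2 Preliminaries

A Markov game has $m\ge2$ players, $S$ states, horizon $H$ and a fixed initial state. Player $i$ has $A_i\ge2$ actions, and $A=\prod_iA_i$. The transitions are $P_h(\cdot\mid s,a)$ and the rewards are $r_{h,i}(s,a)\in[0,1]$, where $a$ is a joint action. The transitions are *homogeneous* if they do not depend on $h$. Rewards may always depend on $h$. We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive absolute constants.

**Equilibria.** Fix one of three notions: Nash, correlated (CE) or coarse correlated (CCE). All our results hold for each. An *equilibrium* is a Markov policy $\pi$ such that, at every $(h,s)$, the distribution $\pi_h(s)$ is an equilibrium of the one-step game $(Q^\pi_{h,i}(s,\cdot))_i$. These are the policies that backward induction can return, and this is the property used in the proofs of Liu et al.

The *gap* of $\pi$ is the most that one player can gain from the initial state by deviating. For Nash and CCE, a deviation is another Markov policy. For CE, it is a Markov modification of the recommended actions.

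**Learning objective.** A learner controls all players for $K$ episodes, sees no rewards, and outputs a *model*. A model is a collection of kernels $\hat P=(\hat P_h)_{h\le H}$ that give probability zero to impossible transitions. To make this requirement attainable, we tell the learner the supports of $P$. Empirical kernels satisfy it on every visited pair, and our algorithms use the supports only to fill in unvisited pairs.

**Definition 1 (Weak soundness).** A learner is *weakly $(\epsilon,p)$-sound* if, for every $P$ and every fixed $r$, with probability at least $1-p$, some equilibrium of $(\hat P,r)$ has gap at most $\epsilon$ in $(P,r)$.

**Definition 2 (Strong soundness).** A learner is *strongly $(\epsilon,p)$-sound* if the same holds with "every equilibrium" in place of "some equilibrium".

Strong soundness is the guarantee of Multi-VI-Zero for one task. Weak soundness even allows a planner that knows $P$ to select the equilibrium.

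## 3 Games that Overfit Their Own Model

### 3.1 Construction

Assume $S\ge16$ and $A_2\ge3$. Fix an integer $1\le d\le S/16$ and a number $0<\delta\le1/H$. Set
$$D=\lfloor\log_2(S/4)\rfloor,\quad \ell=D+4,\quad L=\lfloor H/(2\ell)\rfloor,\quad W=H-\ell L,\quad q=\frac1{8W}.$$
The states are the nodes of a complete binary tree of depth $D$ with root $o$, the states $w,v,z^+,z^-$, and the states $u_j^+,u_j^-,g_j,g_j'$ for $j\in[d]$. Play starts at $w$, and $z^\pm$ are absorbing. At the following states, one player chooses the successor, and surplus actions duplicate listed ones.

| State | Mover | Successors |
|---|---|---|
| $w$ | player 2 | $w$, $o$ |
| inner tree node | player 2 | its two children |
| $v$ | player 2 | $w$, $g_1$ |
| $u_j^\pm$ | player 2 | $z^+$, $z^-$, $g_j$ |
| $g_j$ | player 2 | $g_j$, $g_j'$ |
| $g_j'$ | player 1 | $g_j$, $o$ |

At a leaf $s$, if player 1 plays action $0$, the next state is $v$. Every other pair $(s,a)$ at a leaf is *risky* and has its own parameter $\theta\in\{\pm\delta\}^d$:
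$$P(v\mid s,a)=1-q,\qquad P(u_j^\pm\mid s,a)=\frac{q(1\pm\theta_j)}{2d}.$$
There are at least $SA/16$ risky pairs. This is the *homogeneous family*.

Divide the first $\ell L$ steps into $L$ *periods*, each with phases $0,\dots,\ell-1$. A walk that is at $o$ in phase 2 is at a leaf in phase $\ell-2$. We number periods backward, so period 1 is played last and solved first. The last $W$ steps form the *tail*. In the *time-dependent family*, each period has its own parameters, and the tail uses $\theta=0$.

#### 3.1.1 Overview of techniques

**Measuring by threats.** At $g_j$, player 2 can earn a small bonus by handing the move to player 1. She can hand it back, or enter the tree, which hurts him. We make her value for entering an affine function of the model's error at one risky pair. He takes the bonus only when that value is negative. Thus his value at $g_j$ records a measurement, although play from $g_j$ never enters the tree.

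**Exploiting the measurements.** At $u_j^\pm$, player 2 compares his accumulated bonuses with a threshold. His choice changes player 1's value by about $H$. Her value function thereby becomes aligned with the model's error, and she makes wrong decisions at the leaf.

**Handling arbitrary estimators.** A model can hide its error behind different noise at each step. We mix measurements and decisions in random order, and let the bonuses run online gradient ascent. One measurement carries a signal of order $1/d$ per coordinate, so $L$ measurements suffice for $d\approx\sqrt L$. A model noisy enough to prevent this fails on a simpler reward.

### 3.2 Theoretical guarantees

Let $\iota_0=\log(SH)$. In both theorems, assume $S\ge16$, $A_2\ge3$, $H\ge C\log S$, $\epsilon\le c/\iota_0^2$ and $p\le1/300$.

**Theorem 3 (Lower bound for weak soundness).** Every weakly $(\epsilon,p)$-sound learner for homogeneous transitions uses
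$$K\ge \frac{c\,H^2SA\,\min\{S,\sqrt H\}}{\epsilon^2\iota_0^5}$$
episodes. If it always outputs a homogeneous model, the bound holds with $\min\{S,H\}$ in place of $\min\{S,\sqrt H\}$.

**Theorem 4 (Lower bound for strong soundness).** Suppose also that $\epsilon\le cH/(S\iota_0^2)$. Every strongly $(\epsilon,p)$-sound learner uses $K\ge cH^2S^2A/(\epsilon^2\iota_0^5)$ episodes for homogeneous transitions. For time-dependent transitions, it uses $K\ge cH^3S^2A/(\epsilon^2\iota_0^5)$.

The proofs are in Appendix A. They also apply if the learner makes $HK$ adaptive simulator calls. The reward that defeats a learner does not depend on its realized data.

## 4 Matching Algorithms

### 4.1 Algorithm description

The algorithm takes a budget $K_0\ge\epsilon^{-2}$ and a noise level $\lambda\ge0$. Let $J=\lceil\log_4S\rceil+2$.

**Exploration phase.**

1. Compute the mixture of policies $\mu$ in Lemma 10.
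2. Run $\mu$ for $K_0$ episodes. For each pair $(s,a)$, record its count $n$ and empirical successor distribution $\bar P$, pooled over steps. Call the pair *heavy* if $n\ge K_0\sqrt\epsilon$, and let $F=\{s':\bar P(s')\ge\epsilon^{5/4}\}$.
3. Run $\mu$ for $12JK_0$ more episodes. For each heavy pair, take $J$ consecutive groups of new samples with independent $\mathrm{Poisson}(n)$ sizes. If $X^{(j)}(s')$ counts successor $s'$ in group $j$, set
$$y^{(j)}(s')=X^{(j)}(s')\big/\sqrt{n\bar P(s')}+\mathcal N(0,1),\qquad s'\in F,$$
using independent Gaussian noise.

**Output model.** For a positive vector $y\in\mathbb R^F$, let $\mathsf P[y]$ be the distribution on $F$ proportional to $\sqrt{\bar P(s')}\,y(s')$. At a heavy pair, output
$$\hat P_h=\mathsf P[y_h],\qquad y_h=y^{(1)}+\sqrt\lambda\,\Xi_h,$$
where the $\Xi_h$ are independent standard Gaussian vectors. At other pairs, output $\bar P$. Also fall back to $\bar P$ if samples run out or positivity fails. For $\lambda=0$ the model is homogeneous.

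### 4.2 Theoretical guarantees

In this section $\epsilon\le\epsilon_0$, where $1/\epsilon_0$ is a sufficiently large fixed polynomial in $S,A,H,1/p$. The notation $\tilde O$ hides powers of $\iota=\log(SAH/(p\epsilon))$. Note that $m\le\log_2A$.

**Theorem 5 (Upper bounds).** For homogeneous transitions, $\tilde O(H^2SA\,\Gamma/\epsilon^2)$ episodes suffice for:

- (a) strong soundness for two-player zero-sum rewards, with $\Gamma=1$ and $\lambda=0$;
- (b) strong soundness, with $\Gamma=S$ and $\lambda=0$;
- (c) weak soundness, with $\Gamma=H$ and $\lambda=0$;
- (d) weak soundness, with $\Gamma=\sqrt H$ and $\lambda=\sqrt H$.

For time-dependent transitions, $\tilde O(H^3S^2A/\epsilon^2)$ episodes suffice for strong soundness.

Thus all four lower bounds are tight up to logarithms. The next result shows that their extra factors come from committing to a model before the reward is known.

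**Theorem 6 (Refitting).** For homogeneous transitions, $\tilde O(H^2SA/\epsilon^2)$ reward-free episodes suffice for the following. Given a fixed reward and any exact planner, the learner submits at most $S^2A+1$ models built from these episodes. With probability at least $1-p$, the last equilibrium returned has gap at most $\epsilon$.

The planner may know $P$, but it sees the data only through the submitted models. The proof adapts mistake-driven correction (Hardt and Rothblum, 2010), using a hierarchy of correctors as in Gribelyuk et al. (2026). Both theorems are proved in Appendix B.

## 5 Conclusion

Separating model learning from planning costs a polynomial factor in general-sum games with a shared kernel, whichever equilibrium is selected. We determined this factor up to logarithms. Our lower bounds concern exact equilibria of models that respect the true supports, and our upper bounds require small $\epsilon$. We leave open whether these conditions can be removed.

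## Appendix A. Proofs for Section 3 – Games that Overfit Their Own Model

We use rewards in $[-1,1]$. The map $r\mapsto(1+r)/2$ preserves equilibria and halves gaps, so it suffices to produce a gap above $2\epsilon$. Throughout, $\tau:=d\delta\le1/3$, and $L$ exceeds a large absolute constant.

### A.1 Errors that every model has

Draw all parameters independently and uniformly, and run the learner. Independently draw a uniform risky pair $(s^\star,a^\star)$, called the *target*. Let $\theta_t$ be its parameter in period $t$. Let $\nu_t,\hat\nu_t\in\mathbb R^{2d}$ be its true and modeled probabilities of moving to the states $u_j^\pm$ in phase $\ell-2$ of that period. Define
$$e_{t,j}=\frac dq\Big[(1-\theta_{t,j})\hat\nu_t(u_j^+)-(1+\theta_{t,j})\hat\nu_t(u_j^-)\Big],\qquad \rho_t=\frac{e_t}{\sqrt{\|e_t\|^2+\tau^2}}.$$
An exact model has $e_t=0$. Call period $t$ *rough* if $\|\frac dq\hat\nu_t-\frac12\mathbf 1\|>\tau$. This condition does not involve $\theta_t$. Consider three events:

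- (I) At least $L/16$ periods are rough.
- (II) For some $\chi\in\{\pm1\}$, $\ \sum_j\big(\chi\sum_t\rho_{t,j}\big)_+\ge L/1024$.
- (III) For some $\chi\in\{\pm1\}$, $\ \sum_t\min\{1,\sum_j(\chi\rho_{t,j})_+\}\ge L/1024$.

**Lemma 7.** In the homogeneous family with $K\le dSA/(24\delta^2)$, each of "(I) or (II)" and "(I) or (III)" has probability at least $1/16$. In the time-dependent family with $K\le LdSA/(24\delta^2)$, the event "(I) or (III)" has probability at least $1/16$.

*Proof.* Hold the model fixed and write $e_{t,j}=\alpha_j-\alpha_j'\theta_{t,j}$, where
$$\alpha_j=\tfrac dq\big(\hat\nu_t(u_j^+)-\hat\nu_t(u_j^-)\big),\qquad \alpha'_j=\tfrac dq\big(\hat\nu_t(u_j^+)+\hat\nu_t(u_j^-)\big)\ge0.$$
We have $\partial\rho_{t,j}/\partial e_{t,j}\ge\tau^2/(\|e_t\|^2+\tau^2)^{3/2}$. Hence raising $\theta_{t,j}$ from $-\delta$ to $\delta$ cannot increase $\rho_{t,j}$.

If $t$ is not rough, then $\|\alpha\|\le\sqrt2\tau$ and $|\alpha_j'-1|\le\sqrt2\tau\le1/2$. So $\|e_t\|\le3\tau$ for all $\theta_t\in[-\delta,\delta]^d$. In this case the change lowers $\rho_{t,j}$ by at least $\delta/(32\tau)=1/(32d)$.

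Let $T$ be a set of periods that share a parameter, and put
$$\psi_{T,j}=\frac{\#\{\text{rough }t\in T\}}d+\min\Big\{32\Big|\sum_{t\in T}\rho_{t,j}\Big|,\ \frac{|T|}d\Big\}.$$
Take two instances that differ only in coordinate $j$ of that parameter. For every model, their two values of $\psi_{T,j}$ sum to at least $|T|/d$. Their two expectations therefore sum to at least $(1-\mathrm{TV})|T|/d$, where TV is the total variation distance between the two laws of the model.

One sample from the affected pair contributes KL divergence
$$\frac{q\delta}d\log\frac{1+\delta}{1-\delta}\le\frac{3q\delta^2}d.$$
The average number of such samples is at most $16KH/(SA)$. In the time-dependent family, averaging over periods divides this by $L$. Since $Hq\le1/4$, the chain rule bounds the average KL divergence by $1/2$. By Pinsker's and Jensen's inequalities, the average TV is at most $1/2$.

Partition $[L]$ into one block for (II), or into singletons for (III). Then $\Psi=\sum_{T,j}\psi_{T,j}$ satisfies $\mathbb E\Psi\ge L/4$ and $\Psi\le2L$. So $\Psi\ge L/8$ with probability at least $1/16$. If (I) fails on this event, the minima sum to at least $L/16$. Terms of one sign contribute at least half of that sum, which gives (II) or (III), respectively. ∎

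### A.2 The rewards and their equilibria

To *forbid* a move is to give player 2 reward $-1$ for it. To *force* a move is to forbid its alternatives. Unspecified rewards are zero. Some rewards are multiples of $\kappa>0$, which is chosen last so that their absolute values sum to at most $1/10$.

The following rules always apply.

- In the tail, player 1 receives $\pm1$ per step at $z^\pm$.
- Leaving $w$ or $g_j$ is forbidden, except as stated below. So is leaving the path from $o$ to $s^\star$.
- At $s^\star$, each player $i\ge2$ receives $-1$ for any action other than $a_i^\star$. Player 1 receives $-1$ for any action outside $\{0,a_1^\star\}$.

Each period is either a probe or a query.

**Probe periods** have parameters $\xi_t\in\mathbb R^d$, $\zeta_t\in\mathbb R$ and $\omega_t\in[0,\infty)^d$.

- In phase 0, player 2 may move from $g_j$ to $g_j'$, earning $\kappa\omega_{t,j}$.
- In phase 1, a move by player 1 from $g_j'$ to $o$ gives player 2 reward $-1$.
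- At $s^\star$, player 1 receives $-1$ for action $0$ and $\kappa q\zeta_t/d$ for $a_1^\star$.
- In the last phase, the moves $v\to g_1$ and $u_j^\pm\to g_j$ are forced. Player 1 receives $\kappa\xi_{t,j}(\pm1-\theta_{t,j})$ at $u_j^\pm$.

Define
$$\eta_t=\langle e_t,\xi_t\rangle+\zeta_t,\qquad N_{t,j}=\sum_{\text{probes }t'\le t}\omega_{t',j}\mathbf 1\{\eta_{t'}<0\}.$$

**Query periods** force $w\to o$ in phase 1 and $v\to w$ in the last phase. They give player 1 a value $V_t(u)$ at each $u=u_j^\pm$ in the last phase, in one of two ways.

- In a *test query*, each $u$ has an independent uniform sign $\sigma_{t,u}$, and the move to $z^{\sigma_{t,u}}$ is forced. Then $V_t(u)=W\sigma_{t,u}$.
- An *adaptive query* has one uniform sign $\sigma_t$ and thresholds $\beta_{t,j}$. At $u_j^\pm$, player 2 may move to $g_j$ or to $z^{\pm\sigma_t}$, and the other sink is forbidden. Moving to $z^{\pm\sigma_t}$ pays him $\kappa\beta_{t,j}$ and pays player 1 $-\sigma_tW\theta_{t,j}$. Write $b_{t,j}=1$ if he chooses the sink at both $u_j^+$ and $u_j^-$, and $b_{t,j}=0$ if at neither. By Lemma 8 below, $V_t(u_j^\pm)=\sigma_tWb_{t,j}(\pm1-\theta_{t,j})$.

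At $s^\star$, action $a_1^\star$ pays player 1 $-\langle\nu_t,V_t\rangle$. In an adaptive query this is zero for every $b_t$, so the reward does not depend on the model.

Finally, a fair coin selects one of her actions $0,a_1^\star$, which is charged an additional $\Delta_t$. The other is the *correct* action. The charge has density $1/(\Lambda\Delta)$ on $[\delta/L,\delta\sqrt L]$, where $\Lambda=\frac32\log L$. All signs, coins and charges are independent. Since $W\delta\le1$, $qW=1/8$ and $\Delta_t\le1/2$, all rewards lie in $[-1,1]$.

**Lemma 8.** Suppose $\eta_t\ne0$ in every probe. Call a step-state pair *relevant* if it can be reached without forbidden moves from $w$ or some $g_j$ at the start of a period. Every equilibrium of the model has the following properties at relevant pairs.

1. No forbidden move is made, and each player $i\ge2$ plays $a_i^\star$ at $s^\star$.
2. Play from $g_j$ stays in $\{g_j,g_j'\}$. At the start of period $t$, its value is $0$ for player 1 and $\kappa N_{t,j}$ for player 2.
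3. In an adaptive query, $b_{t,j}=1$ if $N_{t-1,j}<\beta_{t,j}$, and $b_{t,j}=0$ if $N_{t-1,j}>\beta_{t,j}$. At equality, player 2 is indifferent.

*Proof.* Use backward induction, with one additional claim: from a relevant pair, no player $i\ge2$ ever receives a penalty $-1$. The only exception is player 2 at $g_j'$ in a probe with $\eta_t>0$.

A move that incurs such a penalty is worth at most $-0.9$. By the induction hypothesis, a move worth at least $-0.1$ is available, whatever the others do. Here we use that the model respects the supports. At $s^\star$, action $a_i^\star$ is therefore strictly dominant for each $i\ge2$, so it has probability one even in a CCE. Elsewhere only one player's action matters, and that player must act optimally. This gives item 1.

In a probe, player 1's successor values at $s^\star$ are at most $0.1$ in absolute value, so she plays $a_1^\star$. Her value for moving from $g_j'$ to $o$ is then $\kappa q\eta_t/d$, while returning to $g_j$ is worth $0$.

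If $\eta_t>0$, she would enter the tree and penalize player 2, so he stays at $g_j$. If $\eta_t<0$, she would return, and he gains $\kappa\omega_{t,j}$. In both cases he avoids the penalty and her value at $g_j$ is zero. This gives item 2 and the additional claim. Item 3 compares his values $\kappa\beta_{t,j}$ and $\kappa N_{t-1,j}$. ∎

### A.3 From model errors to a gap

Let $Y_t=\langle\hat\nu_t-\nu_t,V_t\rangle$ in a query and $Y_t=0$ in a probe. In an adaptive query,
$$Y_t=\frac{\sigma_t\langle e_t,b_t\rangle}{8d},\qquad\text{so}\qquad |Y_t|\ge\frac\delta8|\langle\rho_t,b_t\rangle|.\tag{1}$$

Now condition on the instance, the target and the model. Let $\mathcal F_t$ be generated by the random choices defining periods $1,\dots,t$. In each application, $b_t$ is a specified $\mathcal F_t$-measurable vector that does not depend on $\sigma_t$, $\Delta_t$ or the coin of period $t$.

**Lemma 9.** Suppose that, with probability at least $1/2$,
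$$\sum_t\mathbb E\big[\min\{|Y_t|,\delta\sqrt L\}\mid\mathcal F_{t-1}\big]\ge c_1\delta L\tag{2}$$
for an absolute constant $c_1>0$. Then, with probability at least $1/4$, every equilibrium of the model with these vectors $b_t$ has gap at least $c\delta L/\log L$ in the true game.

*Proof.* In query $t$, the model's advantage of $a_1^\star$ over $0$, before the charge, is $Y_t-R_t$. Here $R_t$ is $\|\hat\nu_t\|_1$ times player 1's model value at $w$ just after the period. By Lemma 8, $R_t$ is $\mathcal F_{t-1}$-measurable and is the same in all the equilibria considered.

Call $t$ a *mistake* if $|Y_t-R_t|>\Delta_t$ and the coin charges the action favored by the sign of $Y_t-R_t$. Then the correct action is strictly suboptimal in the model, so it has probability zero.

The sign of $Y_t$ is conditionally symmetric. Thus, given $|Y_t|>\Delta_t$, a mistake has conditional probability at least $1/4$. For $X_t=\Delta_t\mathbf 1\{\text{mistake}\}$, integrating over $\Delta_t$ gives
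$$\bar X_t:=\mathbb E[X_t\mid\mathcal F_{t-1}]\ge\frac{\mathbb E[\min\{|Y_t|,\delta\sqrt L\}\mid\mathcal F_{t-1}]-\delta/L}{4\Lambda}.$$
Since $0\le X_t\le\delta\sqrt L$, the process $\exp\big(\sum_{t'\le t}(\bar X_{t'}/2-X_{t'})/(\delta\sqrt L)\big)$ is a supermartingale. With probability at least $3/4$, therefore,
$$\sum_tX_t\ge\frac12\sum_t\bar X_t-\delta\sqrt L\log4.$$
Together with (2), this gives $\sum_tX_t\ge c\delta L/\log L$ with probability at least $1/4$.

Now evaluate the equilibrium in the true game. Play after $u_j^\pm$ uses only deterministic transitions, so player 1's value there is still $V_t$. Credit this value to the period in which the state is reached. Her expected payoff from a visit to $s^\star$ is then $0$ for the correct action and $-\Delta_t$ for the charged action. For any other action it is at most $-1+2qW\le-\Delta_t$.

Each query visits $s^\star$ with probability at least $1-qL\ge1/2$. So her value is at most $-\frac12\sum_tX_t$. She obtains $0$ by always playing the correct action, and this deviation is allowed under all three notions. ∎

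### A.4 Proof of Theorems 3 and 4

We give four distributions over rewards and verify (2) for each. In the last three, $\chi$ is a parameter of the distribution, and we assume that it is the sign in (II) or (III).

**Rough models.** Suppose (I) holds, and make every period a test query. Put $f_t=\frac dq(\hat\nu_t-\nu_t)$, so that $Y_t=\sum_uf_t(u)\sigma_{t,u}/(8d)$. In a rough period,
$$\|f_t\|\ge\tau-\delta\sqrt{d/2}\ge\tau/4.$$
By the Paley–Zygmund inequality, $|Y_t|\ge\|f_t\|/(16d)\ge\delta/64$ with probability at least $3/16$. This proves (2).

**Arbitrary models.** Suppose (II) holds and $d\le c\sqrt L$. Independently make each period a probe or an adaptive query, with equal probabilities. In a probe, take
$$\xi_t\sim\mathcal N(0,I_d),\qquad\zeta_t\sim\mathcal N(0,\tau^2),\qquad\omega_{t,j}=(\chi\xi_{t,j})_+.$$
The correlation of $\chi\xi_{t,j}$ with $\eta_t$ is $\chi\rho_{t,j}$. For standard jointly Gaussian $X,X'$ with correlation $\varrho$, writing $X_+=(|X|+X)/2$ gives
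$$\mathbb E[X_+\mathbf 1\{X'<0\}]=\frac{1-\varrho}{2\sqrt{2\pi}}.$$
Put $k_0=1/(4\sqrt{2\pi})$ and $G_{t,j}=t-N_{t,j}/k_0$. The increments $I_{t,j}=G_{t,j}-G_{t-1,j}$ are independent over $t$. They have mean $\chi\rho_{t,j}$ and second moment at most $C$.

In a query, take $\beta_{t,j}=k_0(t-1-\sqrt L\,U_{t,j})$, with independent $U_{t,j}$ uniform on $[0,1]$. Almost surely no $\eta_t$ vanishes and no threshold is tied. By Lemma 8, *every* equilibrium then has
$$b_{t,j}=\mathbf 1\{G_{t-1,j}>\sqrt L\,U_{t,j}\}.$$
Its conditional mean is $x_{t,j}=\Phi'(G_{t-1,j})$, where $\Phi(0)=0$ and $\Phi'(y)=\min\{1,y_+/\sqrt L\}$.

The derivative $\Phi'$ is $L^{-1/2}$-Lipschitz, and $\Phi(y)\ge y_+-\sqrt L/2$. Telescoping gives
$$\sum_tx_{t,j}I_{t,j}\ge(G_{L,j})_+-\frac{\sqrt L}2-\frac1{2\sqrt L}\sum_tI_{t,j}^2.$$
The martingale sums $\sum_t(I_{t,j}-\chi\rho_{t,j})$ and $\sum_tx_{t,j}(I_{t,j}-\chi\rho_{t,j})$ each have expected absolute value at most $C\sqrt L$. Summing over $j$,
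$$\sum_t\chi\langle\rho_t,x_t\rangle\ge\sum_j\Big(\chi\sum_t\rho_{t,j}\Big)_+-\mathcal E,\qquad\mathcal E\ge0,\quad\mathbb E\mathcal E\le Cd\sqrt L.$$
By (II), Markov's inequality and $d\le c\sqrt L$, the left side is at least $L/2048$ with probability at least $1/2$.

The lower bound in (1) is at most $\delta\sqrt d\le\delta\sqrt L$, so the truncation in (2) does not affect it. Hence term $t$ of (2) is at least $\delta\chi\langle\rho_t,x_t\rangle/16$. This proves (2).

**Homogeneous models.** Suppose (II) holds, $e_t=e$ for all $t$, and $d\le L/2$. For $t\le d$, use a probe in which $\omega_t$ is the $t$-th unit vector, $\xi_t=\chi\omega_t$, and $\zeta_t$ is uniform on $[0,\delta/L]$. Make the other periods adaptive queries with all thresholds $1/2$.

Almost surely, every equilibrium has $b_{t,j}=\mathbf 1\{\chi e_j+\zeta_j>0\}$. Thus
$$\chi\langle e,b_t\rangle\ge\sum_j(\chi e_j)_+-\frac\tau L\ge\frac\tau{1024}-\frac\tau L.$$
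So $|Y_t|\ge c\delta$ in at least $L/2$ periods, which proves (2).

**Selecting a bad equilibrium.** Suppose (III) holds. Make every period an adaptive query with all thresholds zero. Player 2 is always indifferent at $u_j^\pm$. Backward induction therefore gives a Nash equilibrium with $b_{t,j}=\mathbf 1\{\chi e_{t,j}>0\}$, which is also a CE and a CCE. For these vectors, (1) and (III) give (2).

**Completing the proofs.** Set $\delta=C\epsilon\log L/L$, so that the gap in Lemma 9 exceeds $2\epsilon$. Since $L=\Theta(H/\log S)$, the assumption on $\epsilon$ gives $\delta\le1/H$.

For the two parts of Theorem 3, take $d=\lfloor\min\{S/16,c\sqrt L\}\rfloor$ and $d=\lfloor\min\{S/16,L/2\}\rfloor$, respectively. In both cases $\tau\le L/H\le1/3$. For Theorem 4, take $d=\lfloor S/16\rfloor$. Its additional assumption gives $\tau\le1/3$.

Suppose $K$ satisfies the corresponding bound in Lemma 7. Draw $\chi$ uniformly. Use a fair coin to choose between the test rewards and the distribution for the case at hand. The resulting reward depends on the instance and on independent randomness, but not on the learner's data.

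By Lemmas 7 and 9, the learner fails with probability at least $\frac1{16}\cdot\frac14\cdot\frac14=\frac1{256}$. By averaging, some fixed $(P,r)$ makes it fail with probability at least $1/256>p$.

A sound learner therefore needs $K>dSA/(24\delta^2)$, and $L$ times as many episodes in the time-dependent family. Substituting $d$ and $\delta$ gives the four bounds. ∎

## Appendix B. Proofs for Section 4 – Matching Algorithms

The notation $O^*(\cdot)$ hides fixed polynomials in $S,A,H,1/p,\iota$. Thus $O^*(\epsilon^a)$ is negligible compared with $\epsilon^{a'}$ for fixed $a>a'$ and $\epsilon\le\epsilon_0$. We take $K_0=O^*(\epsilon^{-2})$. Constants are chosen so that all events asserted with high probability hold together with probability at least $1-p$.

### B.1 Exploration

Let $\phi^\pi(s,a)$ be the expected number of visits to $(s,a)$ in one episode under $\pi$.

**Lemma 10.** With $O^*(\epsilon^{-3/2})$ episodes, one can find a mixture $\mu$ such that, with high probability, every Markov joint policy $\pi$ satisfies
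$$\phi^\pi(s,a)=O^*\big(\phi^\mu(s,a)+\epsilon^{3/2}\big),\qquad\sum_{s,a}\frac{\phi^\pi(s,a)}{2\phi^\mu(s,a)+3\sqrt\epsilon}\le SA.$$

*Proof.* View the game as an MDP on joint actions. We use two high-probability results of Jin et al. (2020, Theorem 3.3 and Lemma 3.6).

- With $O^*(1/\alpha)$ episodes, one finds a mixture $\mu_0$ with the following property. If some policy reaches $s$ at step $h$ with probability at least $\alpha$, then $\Pr_\pi(s_h=s,a_h=a)\le2SAH\Pr_{\mu_0}(s_h=s,a_h=a)$ for all $\pi,a$.
- With $O^*(1/\alpha'^2)$ episodes, one finds a kernel that evaluates every policy under every reward to within $\alpha'$.

Take $\alpha=\epsilon^{3/2}$ and $\alpha'=\sqrt\epsilon$. The second result gives occupancies $\hat\phi^\pi$ within $\sqrt\epsilon$ of $\phi^\pi$. Following the design of Li et al. (2024), let $\mu_1$ maximize $\sum_{s,a}\log(\hat\phi^{\mu_1}+2\sqrt\epsilon)$ over mixtures. First-order optimality gives
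$$\sum_{s,a}\frac{\hat\phi^\pi+2\sqrt\epsilon}{\hat\phi^{\mu_1}+2\sqrt\epsilon}\le SA.$$
The mixture $\mu=(\mu_0+\mu_1)/2$ has both properties. ∎

In steps 2 and 3, regard each pair's successors as read from separate i.i.d. sequences drawn in advance. For step 2, Bernstein's inequality and a union bound over counts give, with high probability,
$$K_0\phi^\mu\le2n+O^*(1),\quad n\le2K_0\phi^\mu+O^*(1),\quad\|\bar P-P\|_1=O^*((n+1)^{-1/2}).$$
A heavy pair has $n\ge\epsilon^{-3/2}$, so $n/(K_0\phi^\mu)\in[1/3,3]$. Bernstein's inequality also gives, for heavy pairs, $P/\bar P\in[1/2,2]$ on $F$ and $P\le2\epsilon^{5/4}$ off $F$. By Lemma 10, for every $\pi$,
$$\sum_{\text{heavy}}\frac{\phi^\pi}n\le\frac{33SA}{K_0},\qquad\sum_{\text{not heavy}}\phi^\pi\|\bar P-P\|_1=O^*(\epsilon^{5/4}).\tag{3}$$
For the second bound, each term is $O^*(\sqrt{n+1}/K_0+\epsilon^{3/2})$ with $n<K_0\sqrt\epsilon$. Condition on steps 1 and 2 from now on.

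With high probability, step 3 supplies $2Jn$ samples at each heavy pair, enough for all groups. Defined from the sequences drawn in advance, the counts $X^{(j)}(s')$ are independent Poisson variables with means $nP(s')\ge\epsilon^{-1/4}/2$.

A standardized Poisson variable with mean $b\ge1$ is within Wasserstein-1 distance $C/\sqrt b$ of $\mathcal N(0,1)$. This is the Wasserstein central limit theorem for $\lceil b\rceil$ i.i.d. summands (see Ross, 2011). Adding an independent standard Gaussian turns a Wasserstein bound into a total variation bound. So, at a total cost $O^*(\epsilon^{1/8})$ in failure probability, we may assume
$$y^{(j)}=\vartheta+Z_j,\qquad\vartheta=P\sqrt{n/\bar P},\qquad Z_j\sim\mathcal N(0,\Sigma),$$
where $\Sigma=\operatorname{diag}(1+P/\bar P)\preceq3I$. The $Z_j$ are independent over groups and pairs.

### B.2 A sufficient condition for a small gap

For a heavy pair and a function $V$, define $x(V)\in\mathbb R^F$ by $x(V)(s')=\sqrt{\bar P(s')}\,(V(s')-\bar PV)$.

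**Lemma 11.** Suppose $\|y_h-\vartheta\|=O^*(1)$ at all heavy pairs and steps. Then all $y_h$ are positive. Let $\pi$ be an equilibrium of the resulting model, with model values $\hat V_{h,i}$. Suppose that $1\le B=O^*(1)$ and, at all heavy pairs and for all $h,i$,
$$|\langle y_h-\vartheta,x(\hat V_{h+1,i})\rangle|\le B\|x(\hat V_{h+1,i})\|+O^*(\sqrt\epsilon).\tag{4}$$
If $K_0\ge CB^2H^2SA/\epsilon^2$, then $\pi$ has gap at most $\epsilon$.

*Proof.* Positivity follows from $\vartheta\ge\epsilon^{-1/8}/2$. The row $\hat P_h$ is the normalization of
$$\tilde P=P\mathbf 1_F+\sqrt{\bar P/n}\,(y_h-\vartheta).$$
So $\tilde P$ has mass at least $1/2$, and $\|\hat P_h-P\|_1=O^*(\epsilon^{3/4})$. For $V$ with values in $[0,H]$,
$$\langle\tilde P,V-PV\rangle=\langle P\mathbf 1_F,V-PV\rangle+\frac{\langle y_h-\vartheta,x(V)\rangle}{\sqrt n}+\frac{(\bar PV-PV)\langle y_h-\vartheta,\sqrt{\bar P}\rangle}{\sqrt n}.$$
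The first term is $O^*(\epsilon^{5/4})$ and the third is $O^*(1/n)$. Also $\|x(V)\|\le\sqrt{2\operatorname{Var}_PV}+O^*(n^{-1/2})$.

Fix a player and drop her index. By (4), at heavy pairs,
$$\mathrm{err}_h:=|(\hat P_h-P)\hat V_{h+1}|\le3B\sqrt{\operatorname{Var}_P(\hat V_{h+1})/n}+O^*(\epsilon^{5/4}).\tag{5}$$

Let $\pi'$ be $\pi$ or one of her deviations. Take expectations under $\pi'$ in the true game, and set $\mathcal E=\sum_h\mathbb E\,\mathrm{err}_h$. The equilibrium condition gives
$$\mathbb E[r_h+\hat P_h\hat V_{h+1}\mid s_h]\le\hat V_h(s_h),$$
with equality for $\pi'=\pi$. Telescoping shows that $V_1^{\pi'}\le\hat V_1+\mathcal E$, and that $V_1^\pi\ge\hat V_1-\mathcal E$ when $\pi'=\pi$. It remains to prove $\mathcal E\le\epsilon/2$.

Put $U_h=H-\hat V_h\in[0,H]$. Rewards are nonnegative, so $\mathbb E[PU_{h+1}+\mathrm{err}_h\mid s_h]\ge U_h(s_h)$. Using $a^2\ge U^2+2U(a-U)$, we get
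$$\mathbb EU_{h+1}^2\ge\mathbb E\operatorname{Var}_P(\hat V_{h+1})+\mathbb EU_h^2-2H\,\mathbb E\,\mathrm{err}_h.$$
Thus the expected variances sum to at most $H^2+2H\mathcal E$. By (3), (5) and Cauchy–Schwarz,
$$\mathcal E\le3B\sqrt{\frac{33SA}{K_0}(H^2+2H\mathcal E)}+O^*(\epsilon^{5/4}).$$
For the stated $K_0$, this implies $\mathcal E\le\epsilon/2$. ∎

### B.3 Proof of Theorem 5

With high probability, $\|Z_1\|$ and all $\|\Xi_h\|$ are at most $C\sqrt{S\iota}$. So the first hypothesis of Lemma 11 holds, and it suffices to verify (4) with $B^2=\tilde O(\Gamma)$.

**Part (b).** Cauchy–Schwarz gives (4) for every equilibrium, with $B=C\sqrt{S\iota}$. For time-dependent transitions, treat $(h,s)$ as the state. There are then $O(HSA)$ pairs, each with at most $S$ successors, so the same $B$ gives the last claim of the theorem.

**Part (a).** As in Liu et al., we compare with a fixed minimax value. Let $V^\circ$ be the minimax value of the game that uses $P$ at heavy pairs and $\bar P$ elsewhere. It does not depend on $Z_1$. So, with high probability, $|\langle Z_1,x(V^\circ_{h+1})\rangle|\le C\sqrt\iota\,\|x(V^\circ_{h+1})\|$ for all $h$ and all heavy pairs.

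Every equilibrium of a zero-sum model has that model's minimax value. The minimax operator is nonexpansive, so $\|\hat V_h-V_h^\circ\|_\infty=O^*(\epsilon^{3/4})$. This gives (4) with $B=C\sqrt\iota$.

**Parts (c) and (d).** Run backward induction with a fixed measurable rule for solving one-step games. At a heavy pair, compute continuation values as
$$\langle y_h,\sqrt{\bar P}\,\hat V_{h+1,i}\rangle\big/\langle y_h,\sqrt{\bar P}\rangle,$$
clipped to $[0,H-h]$. This is defined almost surely. When all $y_h$ are positive, it returns an equilibrium of the model.

Fix a heavy pair, and condition on the randomness at all other pairs. Step $h$ sees only $O_h^\top(Z_1+\sqrt\lambda\,\Xi_h)$. Here $O_h$ has at most $m+1$ orthonormal columns and is determined by the observations at steps after $h$. Given the observations at steps $H,\dots,h$, the law of $Z_1$ is therefore $\mathcal N(M_h,\Sigma_h)$, with $\Sigma_h\preceq3I$ and $M_{H+1}=0$.

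Write $Q=O_h^\top\Sigma_{h+1}O_h$. The increment $M_h-M_{h+1}$ is conditionally a centered Gaussian with covariance $\Sigma_{h+1}O_h(Q+\lambda I)^+O_h^\top\Sigma_{h+1}$, where $^+$ is the pseudoinverse. Its trace is at most
$$3\operatorname{tr}[(Q+\lambda I)^+Q]\le\frac{9(m+1)}{3+\lambda}.$$
With high probability, all increments have norm at most $b=C\sqrt{m\iota/(1+\lambda)}$. Replacing larger increments by zero preserves the martingale property, by symmetry.

A Euclidean martingale with $H$ increments of norm at most $b$ exceeds norm $z$ at some time with probability at most $2e^{-z^2/(2Hb^2)}$ (Pinelis, 1994). Hence $\max_h\|M_h\|\le C\iota\sqrt{mH/(1+\lambda)}$ with high probability.

The vector $x=x(\hat V_{h+1,i})$ is determined before the observation at step $h$. So $\langle y_h-\vartheta-M_{h+1},x\rangle$ is conditionally a centered Gaussian with variance at most $(3+\lambda)\|x\|^2$. This gives (4) with
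$$B^2=C\iota^2\Big(\frac{mH}{1+\lambda}+1+\lambda\Big).$$
Taking $\lambda=0$ proves (c), and taking $\lambda=\sqrt H$ proves (d). ∎

### B.4 Proof of Theorem 6

At each heavy pair, maintain vectors $v_1,\dots,v_J$, initially $v_j=y^{(j)}$. Let $\gamma=C'\sqrt\iota$ for a large constant $C'$. To *check* a unit vector $x$, repeat the following round:

> Find the smallest $j<J$ with $|\langle v_{j+1}-v_j,x\rangle|>\gamma$, and add $\gamma\operatorname{sign}(\langle v_{j+1}-v_j,x\rangle)\,x$ to $v_j$. If there is no such $j$, finish the check.

The learner submits the model with rows $\mathsf P[v_1]$ at heavy pairs and $\bar P$ elsewhere. At every heavy pair, it then checks the normalization of each nonzero $x(\hat V_{h+1,i})$ from the returned equilibrium. If some $v_1$ was updated, it resubmits. Otherwise it stops.

It aborts if a submitted $v_1$ is not positive, or if it would exceed $S^2A+1$ submissions. It also aborts if a pair would exceed $R=mH(S^2A+1)+S$ rounds.

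Fix a pair. Condition on the other pairs and on the planner's randomness. Let $n_j$ count the updates of $v_j$, so $n_J=0$. An update of $v_j$ lowers $\|v_{j+1}-v_j\|^2$ by at least $\gamma^2$. An update of $v_{j+1}$ raises it by at most $3\gamma^2$, because level $j$ passed its test in that round. If $w_j$ is the total change in $v_{j+1}-v_j$, then
$$\gamma^2(n_j-3n_{j+1})\le\|Z_{j+1}-Z_j\|^2-\|Z_{j+1}-Z_j+w_j\|^2\le\frac{\langle Z_{j+1}-Z_j,w_j\rangle^2}{\|w_j\|^2},\tag{6}$$
where $0/0=0$.

Fix $2\le j<J$, and condition on all $Z_i$ except $Z_j$ and $Z_{j+1}$. Record the round, level and sign of every update at levels $j-1$, $j$ and $j+1$. This record determines the run, and hence $w_j$, because the other tests and the submitted models do not otherwise involve $Z_j$ or $Z_{j+1}$.

There are at most $(6R)^k$ records with $k$ entries. By a Gaussian tail bound and a union bound over records, with high probability the right side of (6) is at most $C\iota(n_{j-1}+n_j+n_{j+1})$. For large $C'$, this gives
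$$n_j-3n_{j+1}\le(n_{j-1}+n_j+n_{j+1})/100.$$
Backward induction from $n_J=0$ yields $n_j\le n_{j-1}/4$ for all $j\ge2$.

For $j=1$, the right side of (6) is at most $\|Z_2-Z_1\|^2\le CS\iota$, so $n_1\le S/2$. Each pair therefore has fewer than $S$ updates, and $\|v_1-\vartheta\|=O^*(1)$ throughout. Thus no abort occurs. Moreover $n_{J-1}\le4^{2-J}S/2<1$.

The run consequently agrees with the run in which level $J-1$ is never tested. The vectors checked in that run are independent of $Z_J$. With high probability, all of them satisfy $|\langle Z_J,x\rangle|\le\gamma$. At the end of each check, summing over levels gives $|\langle v_1-\vartheta,x\rangle|\le J\gamma$.

No $v_1$ changes after the last submission. So the last equilibrium satisfies (4) with $B=J\gamma=\tilde O(1)$, and Lemma 11 completes the proof. ∎
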